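\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\spn}{span}

\title{Almost Sure Identifiability in Blind Deconvolution:\\ Factors of a Prior and the Longest Admissible Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unconstrained blind linear deconvolution is typically unidentifiable. This paper determines which prior knowledge restores almost sure recovery, up to scale and delay, from a noiseless observation. Consider any signal prior under which no fixed complex number is a zero of the $z$-transform with positive probability, and an unknown channel that does not depend on the signal. We show that the largest channel length that can be undone equals the least degree of a factor of the signal that is independent of its cofactor up to absolute continuity. We compute this number for such priors when they come from a linear model with one coefficient normalized to one and the others independent and non-atomic. Either every channel shorter than the signal can be undone, or the model is the unconstrained one after a rational change of variable and every random coefficient has an absolutely continuous component. We also treat sparsity with unknown supports. For any two supports with at least two points each, almost every pair is, up to order, the unique sparsest factorization of its convolution, unless the supports are arithmetic progressions with the same step. Finally, if a support of size $s<m$ spans $m$ taps and its differences have no common divisor, then almost every signal on it is identifiable against all channels of length at most $m-s$ simultaneously, and this bound is sharp.
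\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecovering} two signals from their convolution is the task behind blind equalization, blind system identification and deblurring. It requires prior knowledge. Choudhary and Mitra~\cite{CM1} proved that, for even $m,n\ge4$, almost every pair in $\R^m\times\R^n$ has the same linear convolution as some inequivalent pair. They noted that no general description of the identifiable sparse models was available, and gave a heuristic count suggesting that on the order of $m$ constraints are needed. In~\cite{CM2} they constructed large unidentifiable families of sparse pairs.

This paper describes the priors that allow almost sure recovery. Under a mild non-degeneracy assumption, the only obstruction is a factorization of the \emph{prior} itself. Such factorizations are rigid enough to be classified in the standard linear and sparse models. Within these models, the unconstrained example of~\cite{CM1} is essentially the only failure.

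\subsection{Numerical Examples and Intuition}

Identify vectors with polynomials in $t$, so that convolution becomes multiplication, and take
\[
x=(1+t)(1+2t)(1-3t)=1-7t^2-6t^3,\qquad y=(1+4t)(1+5t).
\]
The product $xy$ has ten cubic divisors with constant term one, and without constraints each is a valid guess for $x$. The coefficient of $t$ in such a divisor is a sum of three of the numbers $1,2,-3,4,5$. It vanishes only for $x$. One zero tap therefore resolves the ambiguity, because it ties all the roots of $x$ together.

Many constraints may nevertheless achieve nothing. The symmetric vectors of length $2k+1$ are the forms of degree $k$ in $1+t^2$ and $t$. They satisfy $k$ linear constraints, but they are products of short symmetric factors that vary freely. Any of these factors can be traded for a symmetric factor of the channel.

What matters, then, is whether some part of the signal can vary independently of the rest. This question is not purely algebraic. The taps of a signal may obey no algebraic relation and still have a singular law, such as a Cantor law. We shall see that this too can prevent the roots from separating.

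\subsection{Related Work}

The ambiguities of linear convolution are regroupings of polynomial roots; see Walk, Jung, Pfander and Hassibi~\cite{WJPH}. The rotational ambiguity of~\cite{CM1} is a regrouping of this kind. Li, Lee and Bresler~\cite{LLB1,LLB2} and Kech and Krahmer~\cite{KK} found optimal or nearly optimal sample complexities under subspace and sparsity constraints. Those bounds hold for generic bases or frames, so they do not decide the case of a prescribed one, such as the standard basis. Ahmed, Recht and Romberg~\cite{ARR} gave an efficient method for a random subspace, and Kuo, Lau, Zhang and Wright~\cite{KLZW} gave one for short kernels and sufficiently sparse random inputs. Manton and Neumann~\cite{MN} used algebraic geometry to show that guard intervals identify a channel.

Two earlier results are close in spirit to ours. Jaganathan, Oymak and Hassibi~\cite{JOH} proved that almost every signal whose support is not an arithmetic progression can be recovered from its autocorrelation by minimizing sparsity. Theorem~\ref{thm:sparsest} is a counterpart for two unrelated signals. For an infinite stream of i.i.d.\ symbols, the classical obstruction to blind equalization is a Gaussian input~\cite{BGR}. Theorem~\ref{thm:linear} shows that absolute continuity plays this role for a single finite block.

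Several of our tools come from elsewhere. The minimax step in Theorem~\ref{thm:order} is the idea of Rainwater's lemma~\cite{Rain}. Lemma~\ref{lem:pencil} is a case of the linear analogue of Vosper's theorem, due to Bachoc, Serra and Z\'emor~\cite{BSZ}. Lemma~\ref{lem:three} resembles the Darmois--Skitovich theorem, and its proof uses the irregularity of densities of singular measures, in the tradition of Besicovitch and Mattila~\cite{Mat}. We prove the versions that we need. Theorem~\ref{thm:all} adapts the uniform position argument from the theory of algebraic curves~\cite{ACGH} and uses a theorem of Esterov and Lang~\cite{EL}.

\subsection{Contributions and Organization}

All results concern noiseless observations. We make no claim about efficient algorithms.

\begin{enumerate}
\item For any signal prior without fixed zeros, we give a necessary and sufficient condition for almost sure recovery. Theorem~\ref{thm:two} treats an independent channel with a known prior. Theorem~\ref{thm:order} treats a fixed channel about which only a bound on the length is known.
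\item We evaluate the second condition for linear models (Theorem~\ref{thm:linear}). This gives a converse to the unidentifiability theorem of~\cite{CM1}. For example, let a signal of length $m$ have first tap one and independent Gaussian remaining taps. Replacing a single interior tap by a constant, or by an independent Cantor variable, raises the admissible channel length from at most $2$ to $m-1$.
\item We classify the pairs of supports on which minimizing total sparsity recovers almost every pair of signals (Theorem~\ref{thm:sparsest}).
\item For almost every sparse signal, we find how long a channel can be tolerated when it may depend on the signal (Theorem~\ref{thm:all}).
\end{enumerate}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:factors} contains the general criteria, Section~\ref{sec:linear} treats linear models, and Section~\ref{sec:sparse} treats sparsity. Section~\ref{sec:conclusions} concludes. The longer proofs are in the appendices.

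\subsection{Notational Conventions}

A vector $(x_0,\dots,x_{m-1})\in\R^m$ is identified with $x(t)=\sum_jx_jt^j$. Its support is $\{j:x_j\ne0\}$, and $\|x\|_0$ is the size of the support. All sets and maps in probabilistic statements are Borel, and $\ll$ denotes absolute continuity. A law on $\R$ is called absolutely continuous or singular with reference to Lebesgue measure. For coprime, linearly independent polynomials $p,q$ we write
\[
\langle p,q\rangle^k=\spn\{p^iq^{k-i}:0\le i\le k\}.
\]

\section{System Model}\label{sec:model}

\subsection{The Blind Deconvolution Problem}

We observe the linear convolution $z=xy$ of a non-zero real signal $x$ and a non-zero real channel $y$. The following deterministic notion is that of~\cite{CM1}.

\begin{definition}\label{def:ident}
A pair $(x,y)\in\cK\subseteq\R^m\times\R^n$ is \emph{identifiable in $\cK$} if every $(x',y')\in\cK$ with $x'y'=xy$ equals $(cx,y/c)$ for some $c\neq0$.
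\end{definition}

To discuss priors, we first remove scale and delay. Let $\cP_d$ be the set of real polynomials of degree $d$ with constant term one, and let $\cP$ be the topological disjoint union of the $\cP_d$, $d\ge0$. Every non-zero real polynomial is $ct^j$ times a unique element of $\cP$, its \emph{normal form}. Normal forms respect products. Each element of $\cP$ has finitely many divisors in $\cP$. Divisibility is a semialgebraic relation in each degree, so these divisors can be listed, with repetitions, by Borel maps $d_1,d_2,\ldots\colon\cP\to\cP$.

A \emph{prior} is a probability measure on $\cP$. The prior of a random vector is the law of its normal form. A prior $\mu$ has \emph{no fixed zeros} if
\[
\mu\{x:x(\zeta)=0\}=0\qquad\text{for every }\zeta\in\C.
\]
A \emph{decoder} is a map $\Delta\colon\cP\to\cP$.

\begin{definition}
A pair of priors $(\mu,\nu)$ is \emph{decodable} if some decoder satisfies $\Delta(xy)=x$ for $\mu\otimes\nu$-almost every $(x,y)$. A length $n\ge1$ is \emph{admissible} for $\mu$ if there is a single decoder such that, for every $y\in\cP$ of degree at most $n-1$, we have $\Delta(xy)=x$ for $\mu$-almost every $x$.
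\end{definition}

In both cases the channel is then recovered by division.

\subsection{Exchange of Factors}

Suppose that $xy=x'y'$, where all four polynomials have constant term one. Put $u=\gcd(x,x')$, $v=x/u$ and $v'=x'/u$. Then $v$ and $v'$ are coprime and $vy=v'y'$. Hence there is a polynomial $u'$ with
\begin{equation}\label{eq:exchange}
x=uv,\qquad y=u'v',\qquad x'=uv',\qquad y'=u'v.
\end{equation}
This holds over $\R$ and over $\C$, and all the factors can be taken with constant term one.

\section{Factors of a Prior}\label{sec:factors}

\begin{definition}
Random elements $W_1,\dots,W_r$ are \emph{quasi-independent} if their joint law is absolutely continuous with respect to some product of probability measures.
\end{definition}

\begin{remark}\label{rem:qi}
The product may always be taken to be that of the marginal laws, since the joint density vanishes almost everywhere on the set where a marginal density vanishes. Quasi-independence survives conditioning on an event of positive probability. It also passes to divisors: if $W,W'\in\cP$ are quasi-independent, $U$ divides $W$ and $V$ divides $W'$, then $U,V$ are quasi-independent, however they were chosen. Indeed,
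\[
\law(U,V)\le\sum_{i,j}\law\bigl(d_i(W),d_j(W')\bigr)\ll\Bigl(\sum_i2^{-i}\law d_i(W)\Bigr)\otimes\Bigl(\sum_j2^{-j}\law d_j(W')\Bigr).
\]
\end{remark}

\begin{definition}
A \emph{splitting} of a prior $\mu$ is a quasi-independent pair $(u,v)$ of random elements of $\cP$ with $\law(uv)\ll\mu$ and $\deg v\ge1$ almost surely. The law of $v$ is then a \emph{factor} of $\mu$. The \emph{order} $\omega(\mu)$ is the least $d$ such that $\mu$ has a factor carried by $\cP_d$, and is infinite if there is no factor.
\end{definition}

Conditioning a splitting on an event of positive probability gives another splitting. If $x\sim\mu$ has degree $m-1\ge1$, then $(1,x)$ is a splitting, so $\omega(\mu)\le m-1$.

\begin{theorem}\label{thm:two}
Let $\mu$ and $\nu$ be priors, and suppose that $\mu$ has no fixed zeros. Then $(\mu,\nu)$ is decodable if and only if $\mu$ and $\nu$ have no common factor.
\end{theorem}

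\begin{IEEEproof}
Appendix~\ref{app:two}.
\end{IEEEproof}

The decoder in Theorem~\ref{thm:two} depends on the law of the channel. The next result requires no such law.

\begin{theorem}\label{thm:order}
Let $\mu$ be a prior with no fixed zeros. A length $n$ is admissible for $\mu$ if and only if
\[
n\le\omega(\mu).
\]
In that case there is a set $\cX\subseteq\cP$ with $\mu(\cX)=1$ and the following property. For every $y\in\cP$ of degree at most $n-1$ and $\mu$-almost every $x$, each divisor of $xy$ that lies in $\cX$ divides $x$.
\end{theorem}

\begin{IEEEproof}
Appendix~\ref{app:order}.
\end{IEEEproof}

When $\mu$ is carried by $\cP_{m-1}$, we may take $\cX\subseteq\cP_{m-1}$. For $n\le\omega(\mu)$, every non-zero $y\in\R^n$ and $\mu$-almost every $x$, the pair $(x,y)$ is then identifiable in the cone $\{cx':c\ne0,\ x'\in\cX\}\times\R^n$. As in~\cite[Theorem~2]{CM1}, one signal is arbitrary and the other is typical.

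\section{The Order of a Linear Model}\label{sec:linear}

Two rigidity statements let us compute $\omega$. The first says that a subspace can be filled out by products in only one way.

\begin{lemma}\label{lem:pencil}
Let $L,M,X$ be spaces of polynomials over $\R$ or $\C$, with $\dim L=a+1\ge2$, $\dim M=b+1\ge2$ and $\dim X\le a+b+1$. Suppose that $uv\in X$ for all $u\in L$ and $v\in M$, and that the elements of $X$ have no common complex zero. Then, for some coprime $p,q$,
\[
L=\langle p,q\rangle^a,\qquad M=\langle p,q\rangle^b,\qquad X=\langle p,q\rangle^{a+b}.
\]
If $X$ contains two distinct powers of $t$, one can take $(p,q)=(t^e,1)$ for some $e\ge1$.
\end{lemma}

\begin{IEEEproof}
Appendix~\ref{app:pencil}.
\end{IEEEproof}

The second says that quasi-independence in three different directions forces a density.

\begin{lemma}\label{lem:three}
Let $F$ be a $C^1$ function on an open subset of $\R^2$, neither of whose partial derivatives vanishes anywhere. Let $(\eta_1,\eta_2)$ be a random point of that set, and put $\eta_3=F(\eta_1,\eta_2)$. If $\eta_1$ is non-atomic and every two of $\eta_1,\eta_2,\eta_3$ are quasi-independent, then $\eta_1$ and $\eta_3$ have absolutely continuous laws.
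\end{lemma}

\begin{IEEEproof}
Appendix~\ref{app:three}.
\end{IEEEproof}

Call a subspace $X\subseteq\R^m$ \emph{reduced} if its elements have no common complex zero and one of them has degree $m-1$. Any non-zero subspace becomes reduced after its common polynomial factor is divided out and $m$ is adjusted. A random vector is \emph{diffuse in $X$} if it lies in $X$ and every non-zero homogeneous polynomial function on $X$ is almost surely non-zero at it. Vectors with a density on $X$ are diffuse. By Fubini's theorem, so are the vectors~\eqref{eq:linear} below. A vector that is diffuse in a reduced subspace has degree $m-1$ almost surely, and its prior has no fixed zeros.

\begin{theorem}\label{thm:linear}
Let $X\subseteq\R^m$ be a reduced subspace of dimension $k+1\ge2$. Let $x$ be diffuse in $X$, with prior $\mu$.
\begin{enumerate}
\item If $k=1$, or if $X$ is not of the form $\langle p,q\rangle^k$, then $\omega(\mu)=m-1$.
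\item Let $X=\langle p,q\rangle^k$ with $k\ge2$, and put $e=(m-1)/k$. Suppose that
\begin{equation}\label{eq:linear}
x=f_0+\xi_1f_1+\dots+\xi_kf_k,
\end{equation}
where $f_0,\dots,f_k$ is any basis of $X$ and $\xi_1,\dots,\xi_k$ are independent and non-atomic. If some $\xi_i$ has a singular law, then $\omega(\mu)=m-1$. Otherwise $\omega(\mu)\in\{e,2e\}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Appendix~\ref{app:linear}.
\end{IEEEproof}

The space $\langle p,q\rangle^k$ is obtained from the space of all polynomials of degree at most $k$ by substituting $p/q$ for $t$ and clearing denominators. The exceptional case of Theorem~\ref{thm:linear} is therefore the setting of~\cite[Theorem~2]{CM1} in a different variable. No quantitative singularity is required in part~2: the singular law may have Hausdorff dimension one.

Atoms, and hence randomly placed zero taps, can also be allowed.

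\begin{corollary}
Let $m\ge2$ and $x=1+\sum_{j=1}^{m-1}\xi_jt^j$, where the $\xi_j$ are independent and $\xi_{m-1}$ is non-atomic. The prior of $x$ has order $m-1$ unless there is a divisor $e<m-1$ of $m-1$ such that
\begin{itemize}
\item $\xi_j$ has an atom at zero whenever $e\nmid j$, and
\item the law of $\xi_j$ has a non-zero absolutely continuous component whenever $e\mid j$.
\end{itemize}
If such an $e$ exists, the order is at most $2e$.
\end{corollary}

\begin{IEEEproof}
Split each tap law into its atoms and its non-atomic part. The prior becomes a countable mixture of priors in which every tap is constant or non-atomic. The order of a countable mixture is the least order of a component. Indeed, a splitting of a component splits the mixture, and a splitting of the mixture can be conditioned to split a component.

Each component has the form~\eqref{eq:linear} with $k\ge1$, where $f_0$ collects the constant taps and $f_1,\dots,f_k$ are positive powers of $t$. Their span is reduced. Suppose that it equals $\langle p,q\rangle^k$ with $k\ge2$. By Lemma~\ref{lem:pencil} it is $\langle t^e,1\rangle^k$. The non-atomic taps are then those at $e,2e,\dots,ke$, and $f_0=1$. Now apply Theorem~\ref{thm:linear}.
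\end{IEEEproof}

\section{Identifiability Results for Sparse Signals}\label{sec:sparse}

In this section the supports are unknown, and the competing pair $(x',y')$ need not be typical for any prior.

\subsection{Two Sparse Signals}

\begin{theorem}\label{thm:sparsest}
Let $A$ and $B$ be finite sets of non-negative integers with $|A|,|B|\ge2$. Let $x$ and $y$ have supports $A$ and $B$, and suppose that their $|A|+|B|$ non-zero entries are algebraically independent over $\Q$. The following are equivalent.
\begin{enumerate}
\item Every pair of complex polynomials with $x'y'=xy$ and $\|x'\|_0+\|y'\|_0\le|A|+|B|$ equals $(x,y)$ or $(y,x)$ up to scale and delay.
\item $A$ and $B$ are not arithmetic progressions with the same step.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Appendix~\ref{app:sparsest}.
\end{IEEEproof}

The hypothesis on the entries holds Lebesgue almost everywhere. It also holds almost surely for independent non-atomic amplitudes. There is no condition on the lengths, on the density of the supports, or on collisions in $A+B$. Thus, apart from the exchange of $x$ and $y$ and the trivial scale and delay, unidentifiable sparse pairs such as those of~\cite{CM2} form a null set on every pair of supports that satisfies condition~2.

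\subsection{Channels that Depend on the Signal}

In Theorem~\ref{thm:order} the exceptional set of signals may vary with the channel. We now ask for one exceptional set that serves all channels, including those chosen by an adversary who knows $x$.

\begin{theorem}\label{thm:all}
Let $\cS\subseteq\R^m$ be a finite or countable union of subspaces of dimension at most $s$. Let one of them, $X$, be reduced and of dimension $s\ge2$. Assume one of the following.
\begin{itemize}
\item[(a)] The ratios of elements of $X$ generate the field $\R(t)$. Put $e=1$.
\item[(b)] $X$ consists of the vectors supported in a set $A$, so that $0,m-1\in A$. Put $e=\gcd A$.
\end{itemize}
If
\begin{equation}\label{eq:tradeoff}
n\le m-1-(s-1)e,
\end{equation}
then, for Lebesgue almost every $x\in X$, the pair $(x,y)$ is identifiable in $\cS\times\R^n$ for all non-zero $y\in\R^n$.

In case (b), suppose that $A$ is not an arithmetic progression. If $\cS$ is the set of all vectors with at most $s$ non-zero entries, the conclusion fails for every larger $n$. It fails even for $\cS=X$ when $n\ge m-(s-2)e$.
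\end{theorem}

\begin{IEEEproof}
Appendix~\ref{app:all}.
\end{IEEEproof}

For $e=1$, condition~\eqref{eq:tradeoff} reads $n\le m-s$. In case~(b) this asks for as many zero taps as the channel has taps. These zeros need not form a guard interval, and the receiver need not know where they are. Case~(a) gives the same bound for sparsity in a prescribed dictionary, whenever the active atoms satisfy the stated conditions.

\section{Conclusions}\label{sec:conclusions}

For a signal prior without fixed zeros, almost sure identifiability in noiseless blind linear deconvolution is governed by the factors of the prior. The least degree of a factor is exactly the longest admissible channel. In reduced linear models with one normalized coefficient and the others independent and non-atomic, a proper factor can occur only if the model is the unconstrained one after a change of variable and every random coefficient has an absolutely continuous component. For generic amplitudes, minimizing sparsity fails only on progressions with a common step.

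Three questions remain open here. We have given no bounds on noise amplification or decoding time. Purely discrete priors have fixed zeros and raise arithmetic questions that we have not addressed. Finally, we do not know how part~2 of Theorem~\ref{thm:linear} changes when the coefficient of $f_0$ is also random, since division by a random scale can smooth a singular law.

\appendices

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Suppose that $(\mu,\nu)$ is not decodable. Draw $(x,y)\sim\mu\otimes\nu$, and let $(x',y')$ be a conditionally independent copy given $z=xy$. Then $(x',y')\sim\mu\otimes\nu$ and $x'y'=xy$. If $x'=x$ almost surely, the conditional law of $x$ given $z$ would be a point mass, and this would define a decoder. Hence $x'\ne x$ with positive probability.

Define $u,v,u',v'$ by~\eqref{eq:exchange}. When $x'\ne x$, one of $v,v'$ is non-constant. By symmetry between the two copies, the event $\deg v\ge1$ has positive probability. Condition on it.

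The polynomials $u$ and $v$ divide $x'$ and $y'$ respectively, so they are quasi-independent by Remark~\ref{rem:qi}. Their product is $x$, so $(u,v)$ splits $\mu$. In the same way, $u'$ and $v$ divide $y$ and $x$ and have product $y'$, so $(u',v)$ splits $\nu$. The law of $v$ is a common factor.

Conversely, let $\gamma$ be a common factor. It is non-atomic, since an atom would give $\mu$ a fixed zero. The two splittings have densities with respect to $\alpha\otimes\gamma$ and $\beta\otimes\gamma$, where $\alpha$ and $\beta$ are their first marginals. Let $E$ and $E'$ be the sets on which these densities are positive. Multiplication carries $(\alpha\otimes\gamma)|_E$ to a measure $\ll\mu$, and it carries $(\beta\otimes\gamma)|_{E'}$ to a measure $\ll\nu$. Put
\[
G(u,u')=\gamma\{v:(u,v)\in E,\ (u',v)\in E'\}.
\]
Both splittings have second marginal $\gamma$. So, for $\gamma$-almost every $v$, the sections of $E$ and $E'$ at $v$ both have positive measure. Fubini's theorem gives $\iint G\,d\alpha\,d\beta>0$. It follows that the set
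\[
\Omega=\{(u,u',v,v'):(u,v),(u,v')\in E,\ (u',v),(u',v')\in E'\}
\]
has measure $\iint G^2\,d\alpha\,d\beta>0$ under $\alpha\otimes\beta\otimes\gamma\otimes\gamma$.

Restrict this measure to $\Omega$. Both $(uv,u'v')$ and $(uv',u'v)$ then have distributions $\ll\mu\otimes\nu$. A decoder for $(\mu,\nu)$ would satisfy $uv=\Delta(uu'vv')=uv'$ almost everywhere on $\Omega$. This is impossible, because $\gamma$ is non-atomic. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:order}}\label{app:order}

If $n>\omega(\mu)$, then $\mu$ has a factor $\gamma$ carried by $\cP_d$ for some $1\le d\le n-1$. The prior $\gamma$ is also a factor of itself, so $(\mu,\gamma)$ is not decodable. By Fubini's theorem, $n$ is not admissible.

Now let $n\le\omega(\mu)$. The case $n=1$ holds with $\cX=\cP$, so assume $n\ge2$. Let $\mathcal W=\cP_1\cup\dots\cup\cP_{n-1}$, and define
\[
\rho=\sum_{i\ge1}2^{-i}\law d_i(x),\qquad x\sim\mu.
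\]
Let $\nu$ be any probability measure on $\mathcal W$, and let $(u,w)\sim\rho\otimes\nu$. Then $\law(uw)$ is singular with respect to $\mu$. Otherwise its restriction to some set $B$ would be non-zero and $\ll\mu$. Conditioning on $uw\in B$ and on $\deg w$ would produce a factor of degree less than $n$.

We next make this singularity uniform in $w$. Choose increasing non-empty compact sets $\mathcal W_l$ with union $\mathcal W$. For a probability measure $\nu$ on $\mathcal W_l$ and a continuous function $f\colon\cP\to[0,1]$, put
\[
\Phi(\nu,f)=\int(1-f)\,d\mu+\iint f(uw)\,d\rho(u)\,d\nu(w).
\]
Singularity, regularity of measures and Urysohn's lemma give $\inf_f\Phi(\nu,f)=0$ for every $\nu$. The function $\Phi$ is affine in each argument. It is continuous in $\nu$, which ranges over a weakly compact convex set. Under these conditions the minimax theorem~\cite{Fan} gives
\[
\inf_f\max_\nu\Phi(\nu,f)=\max_\nu\inf_f\Phi(\nu,f)=0.
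\]
Hence there are continuous functions $f_l\colon\cP\to[0,1]$ with
\[
\int(1-f_l)\,d\mu\le2^{-l},\qquad\int f_l(uw)\,d\rho(u)\le2^{-l}\quad\text{for all }w\in\mathcal W_l.
\]

Let $\cX=\{x:f_l(x)\to1\}$. The bounds are summable. Therefore $\mu(\cX)=1$, and $\rho\{u:uw\in\cX\}=0$ for every $w\in\mathcal W$.

Fix $y$ of degree at most $n-1$. Every divisor of $xy$ has the form $uw$ with $u\mid x$ and $w\mid y$. There are finitely many such $w$, and each one other than $1$ belongs to $\mathcal W$. By the definition of $\rho$, for almost every $x$ no such product with $w\ne1$ lies in $\cX$. This is the stated property of $\cX$. The decoder that returns a divisor of largest degree in $\cX$, when one exists, therefore returns $x$ almost surely. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:pencil}}\label{app:pencil}

Choose a real point $t_0$ at which the Wronskians of $L$ and $M$ are non-zero. The orders of vanishing at $t_0$ are then $0,\dots,a$ in $L$ and $0,\dots,b$ in $M$. Products realize all the orders $0,\dots,a+b$. Hence $\dim X=a+b+1$, and the products span $X$.

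Let $L_i$, $M_i$ and $X_i$ be the subspaces with order of vanishing at least $a-i$, $b-i$ and $a+b-i$, respectively. Each has dimension $i+1$ over the relevant range of $i$, and $L_iM_j\subseteq X_{i+j}$. Let $g$ span $L_0$ and let $h$ span $M_0$. Comparing dimensions gives $hL_i=X_i$ for $i\le a$, and $gM_j=X_j$ for $j\le b$.

Write $X_1=gh\,\spn\{1,\varphi\}$, where $\varphi$ is a non-constant rational function. Then $h\varphi\in M_1$, so $h\varphi L_{i-1}\subseteq X_i=hL_i$. Induction gives $L=g\,\spn\{1,\varphi,\dots,\varphi^a\}$. The same argument applies to $M$.

Write $\varphi=p/q$ in lowest terms. Then $L=g_1\langle p,q\rangle^a$ and $M=h_1\langle p,q\rangle^b$ for rational functions $g_1,h_1$. Since $g_1p^a$ and $g_1q^a$ are polynomials, so is $g_1$, and likewise $h_1$. Both divide every element of $X$, so both are constant.

Finally, suppose that $X$ contains two distinct powers of $t$. Their ratio lies in $\C(\varphi)$, so $\C(t^c)\subseteq\C(\varphi)\subseteq\C(t)$ for some $c\ge1$. The extension $\C(t)/\C(t^c)$ is cyclic, and its intermediate fields are the fields $\C(t^e)$ with $e\mid c$. Thus $\varphi$ is a M\"obius transform of some $t^e$, which means that $\spn\{p,q\}=\spn\{t^e,1\}$. \hfill\IEEEQED

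\section{Proof of Lemma~\ref{lem:three}}\label{app:three}

We use the differentiation theorem for Radon measures $\sigma,\tau$ on $\R$ in the following form. For $\tau$-almost every $a$, the ratio $\sigma(J)/\tau(J)$ tends to the density at $a$ of the part of $\sigma$ that is $\ll\tau$, as a non-degenerate closed interval $J\ni a$ shrinks to $a$. On the line the intervals need not be centered, because every finite family of intervals has a subfamily with the same union that covers no point more than twice.

Cover the domain of $F$ by countably many open rectangles and condition on each in turn. We may thus assume that the domain is a rectangle, so that $F$ is strictly monotone in each variable. Let $\alpha,\gamma,\lambda$ be the laws of $\eta_1,\eta_2,\eta_3$, and let $\alpha_b$ be the conditional law of $\eta_1$ given $\eta_2=b$.

\subsection{A Common Gauge}

For almost every $b$, quasi-independence shows that $\alpha_b\ll\alpha$ and that the image of $\alpha_b$ under $F(\cdot,b)$ is $\ll\lambda$. Apply the differentiation theorem to both relations, and then repeat with the two variables interchanged. For almost every value $(a,b)$ of $(\eta_1,\eta_2)$, the ratios
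\[
\frac{\alpha(J)}{\lambda(F(J,b))}\qquad\text{and}\qquad\frac{\gamma(J')}{\lambda(F(a,J'))}
\]
have positive finite limits as $J$ shrinks to $a$ and $J'$ shrinks to $b$.

Take $J=[a,a+r]$ with $r$ small. Let $J'$ be the interval with endpoint $b$ such that $F(a,J')=F(J,b)$. It lies on a side of $b$ determined by the signs of the partial derivatives. Its length is asymptotic to $r\,|\partial_1F/\partial_2F|(a,b)$.

Fix a typical $b$. Let $h(r)$ be the $\gamma$-measure of the closed interval of length $r$ that starts at $b$ and lies on this side. The function $h$ is positive and non-decreasing. For $\alpha_b$-almost every $a$, there is therefore an integer $C\ge1$ such that
\begin{equation}\label{eq:gauge}
C^{-1}h(r/C)\le\alpha([a,a+r])\le C\,h(Cr)\qquad\text{for }0<r\le1/C.
\end{equation}

\subsection{Excluding a Singular Part}

Suppose that $\alpha_b$ is not absolutely continuous. Since $\alpha_b\ll\alpha$, there is a compact Lebesgue null set $E$ with $\alpha(E)>0$ on which~\eqref{eq:gauge} holds with a single $C$. By the differentiation theorem, we can choose $a\in E$ such that, as $r\downarrow0$,
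\begin{equation}\label{eq:density}
\frac{\alpha([a,a+r]\setminus E)}{\alpha([a,a+r])}\to0,\qquad\frac{\alpha([a,a+r])}{r}\to\infty.
\end{equation}
The second limit and~\eqref{eq:gauge} give $h(r)/r\to\infty$. So $h(r)/r$ has a positive infimum on each interval $(0,R_0]$. Taking points at which it is within a factor of two of this infimum, we obtain arbitrarily small $R$ with
\[
\frac{h(r')}{r'}\ge\frac{h(R)}{2R}\qquad\text{for all }0<r'\le R.
\]

Put $r=R/C$. The set $(a,a+r)\setminus E$ is a disjoint union of open intervals, whose lengths $r_i$ sum to $r$. Each of these intervals has its left endpoint in $E$. Since $\alpha$ is non-atomic, \eqref{eq:gauge} gives
\[
\alpha([a,a+r]\setminus E)\ge\sum_i\frac{h(r_i/C)}{C}\ge\frac{r\,h(R)}{2C^2R}=\frac{h(R)}{2C^3}\ge\frac{\alpha([a,a+r])}{2C^4}.
\]
This contradicts~\eqref{eq:density}.

Hence almost every $\alpha_b$ is absolutely continuous. So is its image under the diffeomorphism $F(\cdot,b)$. Averaging over $b$ proves the lemma. \hfill\IEEEQED

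\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

We know that $\omega(\mu)\le m-1$. In the first three steps, let $(u,v)$ be a splitting in which $v$ has a fixed degree less than $m-1$. We show that $X=\langle p,q\rangle^k$ with $k\ge2$, and that $e$ divides $\deg v$. Under~\eqref{eq:linear}, we also show that no $\xi_i$ has a singular law. We condition the splitting on events of positive probability without changing notation.

\subsection{The Algebraic Form of a Splitting}

Both $u$ and $v$ are non-constant, and $\mu$ has no fixed zeros. Their laws $\alpha$ and $\gamma$ are therefore non-atomic.

A finite measure on a finite dimensional vector space is a countable sum of restrictions to disjoint sets, each restriction being carried by a subspace and vanishing on all proper subspaces of it. To see this, remove the countably many subspaces of positive remaining mass, in order of increasing dimension. Apply this to $\alpha$ and $\gamma$. Condition $(u,v)$ on a pair of pieces of positive joint probability, carried by subspaces $L$ and $M$.

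The relation $uv\in X$ holds on a set of positive product measure. By Fubini's theorem, for a set of $v$ of positive measure, the subspace $\{u\in L:uv\in X\}$ has positive measure and so equals $L$. The subspace $\{v\in M:Lv\subseteq X\}$ then has positive measure and so equals $M$.

Write $\dim L=a+1$ and $\dim M=b+1$. A line through the origin contains at most one element of $\cP$, so non-atomicity gives $a,b\ge1$. The products of elements of $L$ and $M$ form a semialgebraic cone of dimension at most $a+b+1$. This cone has positive $\mu$-measure. Since $x$ is diffuse, $a+b+1\ge\dim X$.

Lemma~\ref{lem:pencil} now gives $k=a+b\ge2$ and
\[
L=\langle p,q\rangle^a,\qquad M=\langle p,q\rangle^b,\qquad X=\langle p,q\rangle^k.
\]
This proves part~1. Moreover, $\max(\deg p,\deg q)=e$ and $\deg(uv)=ke$, so $\deg v=be$.

\subsection{Further Quasi-Independence}

Assume~\eqref{eq:linear} from now on. Let $\ell_0,\dots,\ell_k$ be the basis dual to $f_0,\dots,f_k$. On the probability space of the splitting, define
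\[
\theta_i=\ell_i(uv)/\ell_0(uv),\qquad\theta=(\theta_1,\dots,\theta_k).
\]
Then $\law\theta\ll\law\xi$. In particular, the $\theta_i$ are non-atomic and quasi-independent.

Using $u(0)=v(0)=1$, regard $u$ and $v$ as points of $\R^a$ and $\R^b$. Every hypersurface in $\R^a\times\R^b$ has probability zero, since its image under $(u,v)\mapsto\theta$ lies in a hypersurface of $\R^k$.

Let $I\subseteq\{1,\dots,k\}$ have size $a$. We claim that, for $v$ outside a hypersurface, the linear map
\begin{equation}\label{eq:minor}
L\to\R^{a+1},\qquad w\mapsto\bigl(\ell_i(wv)\bigr)_{i\in\{0\}\cup I}
\end{equation}
is invertible. Its determinant is a polynomial in $v$. If it vanished identically, every non-zero element of the complexification of $M$ would divide a non-zero element of the complex span of $\{f_j:j\notin\{0\}\cup I\}$. That span has dimension $b$, and a non-zero polynomial has finitely many divisors up to scale. These divisors cannot fill a space of dimension $b+1$. This proves the claim.

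It follows that $u$ is almost surely a rational function of $(\theta_I,v)$. By symmetry, $v$ is almost surely a rational function of $(\theta_J,u)$ whenever $|J|=b$. Choose a point in the support of $(u,v)$ at which all these rational maps are regular, and condition on a small ball around it. Now $\theta$ is a Lipschitz function of $(u,v)$, and $(u,v)$ is a Lipschitz function of each $(\theta_I,v)$ and each $(\theta_J,u)$.

For a random vector $W$, let $\iota_N(W)$ be minus the logarithm of the probability of the dyadic cube of side $2^{-N}$ that contains $W$. For sequences of random variables, write $Y_N\lesssim Z_N$ if
\[
\sup_N\Pr(Y_N-Z_N>T)\to0\qquad\text{as }T\to\infty.
\]
This relation is transitive and respects sums. We suppress $N$ and use three facts.
\begin{enumerate}
\item[(i)] If $W'$ is a Lipschitz function of $W$, then $\iota(W')\lesssim\iota(W)$. Indeed, $\iota(W')\le\iota(W,W')$. The expectation of $\exp(\iota(W,W')-\iota(W))$ is at most the largest number of cubes that $W'$ can visit while $W$ stays in one cube. That number is bounded in $N$, so Markov's inequality applies.
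\item[(ii)] We always have $\iota(W_1,\dots,W_r)\lesssim\sum_j\iota(W_j)$, since the exponential of the left side minus the right side has expectation at most one.
\item[(iii)] The reverse relation $\sum_j\iota(W_j)\lesssim\iota(W_1,\dots,W_r)$ holds exactly when the $W_j$ are quasi-independent. The exponential of the difference is now the likelihood ratio, on dyadic cubes, of the joint law against the product of its marginals. Under the joint law it converges almost surely, to a finite limit on the absolutely continuous part and to infinity on the singular part~\cite[Section~4.3]{Dur}.
\end{enumerate}

Let $J$ be the complement of $I$ in $\{1,\dots,k\}$. Facts (iii), (i) and (ii) give
\[
\iota(u)+\iota(v)\lesssim\iota(u,v)\lesssim\iota(\theta_J,u)\lesssim\sum_{j\in J}\iota(\theta_j)+\iota(u).
\]
Cancel $\iota(u)$ and use the quasi-independence of the $\theta_i$. This yields
\[
\sum_{i\in I}\iota(\theta_i)+\iota(v)\lesssim\sum_{i=1}^k\iota(\theta_i)\lesssim\iota(\theta)\lesssim\iota(\theta_I,v).
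\]
By (iii), \emph{any $a$ of the $\theta_i$, together with $v$, are quasi-independent}. By symmetry, so are any $b$ of them together with $u$.

\subsection{Absolute Continuity}

Fix $i$. We show that $\theta_i$ has an absolutely continuous law.

Suppose first that $a=b=1$. Then $\theta_i=F(u,v)$ is a smooth function of two real variables. Its partial derivatives are non-zero, because each of $u,v$ is a smooth function of the other and of $\theta_i$. The variables $u,v,\theta_i$ are pairwise quasi-independent, so Lemma~\ref{lem:three} applies.

Otherwise we may assume by symmetry that $a\ge2$. Choose $a+1\le k$ indices from $\{1,\dots,k\}$, including $i$ and two further indices $j,l$. Let $S$ consist of the remaining $a-2$ chosen indices. Condition on the values of $v$ and $\theta_S$. By the preceding step, for almost all such values the variables $\theta_i,\theta_j,\theta_l$ are non-atomic and pairwise quasi-independent.

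The $a+1$ chosen functionals, together with $\ell_0$, are linearly dependent on the space $Lv$, which has dimension $a+1$. Hence $\theta_i,\theta_j,\theta_l$ satisfy an affine relation. All three of their coefficients are non-zero, by the invertibility of the maps~\eqref{eq:minor}. Lemma~\ref{lem:three} shows that the conditional law of $\theta_i$ is absolutely continuous. Averaging gives the same for its unconditional law.

Since $\law\theta_i\ll\law\xi_i$, the law of $\xi_i$ is not singular. Thus a single singular $\xi_i$ forces $\omega(\mu)=m-1$.

\subsection{The Remaining Case}

Suppose that no $\xi_i$ is singular. There is then a set $B\subseteq\R^k$ of positive Lebesgue measure on which Lebesgue measure is $\ll\law\xi$. Consider the rational map $(u,v)\mapsto\theta$, where $u\in\langle p,q\rangle^{k-2}$, $v\in\langle p,q\rangle^2$ and $u(0)=v(0)=1$. Its domain and its target both have dimension $k$.

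Every real binary form of degree at least two has a real quadratic factor, so the map covers almost all of $\R^k$. Smooth maps between spaces of equal dimension take null sets to null sets. The preimage of $B$ therefore has positive measure. The Jacobian is a rational function that is not identically zero, by Sard's theorem, so it is non-zero almost everywhere.

Let $(u,v)$ be uniform on a subset of this preimage with finite positive measure. It is a splitting of $\mu$ with $\deg v=2e$ almost surely. Thus $\omega(\mu)\le2e$. The first step shows that $\omega(\mu)$ is a multiple of $e$, which completes the proof. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:sparsest}}\label{app:sparsest}

If $A$ and $B$ are progressions with the same step, then $\|xy\|_0=|A|+|B|-1$. The pair $(xy,1)$ then violates statement~1. We prove the converse.

Normalize all polynomials to have constant term one. Write $\tau(f,g,\dots)$ for the transcendence degree over $\Qbar$ of the coefficients of $f,g,\dots$. Then $\tau(f)\le\|f\|_0-1$. The coefficients of a normalized divisor of $f$ are algebraic over those of $f$, so $\tau(gh)=\tau(g,h)$.

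\emph{Claim.} Suppose that $f=gh$ with $g$ and $h$ non-constant, and that
\begin{equation}\label{eq:free}
\|f\|_0-1=\tau(f)=\tau(g)+\tau(h).
\end{equation}
Then the supports of $f$, $g$ and $h$ are progressions with the same step.

To prove the claim, note that the non-zero coefficients of positive powers of $t$ in $f$ are algebraically independent. Hence $f$ has no algebraic root, and $\tau(g),\tau(h)\ge1$. Write
\[
g=\sum_{i=0}^ac_ig_i,\qquad h=\sum_{j=0}^bc'_jh_j,\qquad g_i,h_j\in\Qbar[t],
\]
where $(c_i)$ and $(c'_j)$ are bases of the $\Qbar$-spans of the coefficients of $g$ and $h$. The $g_i$ are linearly independent, and so are the $h_j$. Both spans contain $1$, so $a\ge\tau(g)$ and $b\ge\tau(h)$.

By~\eqref{eq:free}, the coefficient fields of $g$ and $h$ are algebraically independent over $\Qbar$. Algebraically independent extensions of an algebraically closed field are linearly disjoint~\cite[Ch.~VIII]{Lang}. The products $c_ic'_j$ are therefore linearly independent over $\Qbar$. It follows that every $g_ih_j$ is supported in the support of $f$.

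Apply Lemma~\ref{lem:pencil} with $L=\spn\{g_i\}$, $M=\spn\{h_j\}$, and $X$ the space of polynomials supported in the support of $f$. We obtain $L=\langle t^e,1\rangle^a$, $M=\langle t^e,1\rangle^b$ and $X=\langle t^e,1\rangle^{a+b}$. Comparing dimensions gives $a=\tau(g)$ and $b=\tau(h)$. Hence $\|g\|_0\ge a+1$ and $\|h\|_0\ge b+1$, so their supports are the full progressions. This proves the claim.

Now let $(x',y')$ be as in statement~1, and write the factorizations~\eqref{eq:exchange}. The coefficients of $u,v$ are algebraic over those of $x$, and the coefficients of $u',v'$ are algebraic over those of $y$. The independence of $x$ and $y$ gives $\tau(x')=\tau(u)+\tau(v')$ and $\tau(y')=\tau(u')+\tau(v)$. Therefore
\begin{align*}
|A|+|B|-2&=\tau(u,v)+\tau(u',v')\le\tau(u)+\tau(v)+\tau(u')+\tau(v')\\
&=\tau(x')+\tau(y')\le\|x'\|_0+\|y'\|_0-2\le|A|+|B|-2.
\end{align*}
Equality holds throughout, so all four factorizations in~\eqref{eq:exchange} satisfy~\eqref{eq:free}.

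Suppose that $u$ and $v'$ are both non-constant. By the claim applied to $x'$, their supports are progressions with a common step $e$. Then $A$ is a progression with step $e$, either because $x=u$ or by the claim applied to $x$. The same holds for $B$. This contradicts statement~2.

Hence $u=1$ or $v'=1$. In the same way, $u'=1$ or $v=1$. If $u=1$, then $v=x\ne1$, so $u'=1$ and $(x',y')=(y,x)$. If $v'=1$, then $u'=y\ne1$, so $v=1$ and $(x',y')=(x,y)$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\subsection{Identifiability}

For $s=2$ no positive $n$ satisfies~\eqref{eq:tradeoff}, so assume $s\ge3$. Let $K$ be a countable field over which all the subspaces forming $\cS$ are defined. Almost every $x\in X$ has coordinates, in a basis defined over $K$, that are algebraically independent over $K$. Fix such an $x$. It has $m-1$ distinct roots. Group them into \emph{blocks} of size $e$ according to the value of $t^e$.

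We use two known descriptions of the monodromy group of these roots.
\begin{itemize}
\item For an irreducible non-degenerate complex projective curve, the monodromy group of a general hyperplane section is the full symmetric group~\cite[Ch.~III, \S1]{ACGH}. In case~(a), $X$ maps the projective line birationally onto such a curve of degree $m-1$, and the roots of $x$ correspond to a general hyperplane section.
\item Let $A$ be a support with least element $0$, greatest element $D$ and greatest common divisor $e$. The general polynomial with support $A$ has monodromy group $(\mathbb Z/e\mathbb Z)\wr S_{D/e}$, which permutes the blocks arbitrarily and rotates them independently~\cite{EL}. This covers case~(b).
\end{itemize}
The monodromy group is the Galois group of the general polynomial over $\C$ with its coordinates adjoined. It is thus contained in the Galois group of $x$ over $K$ with the coordinates of $x$ adjoined. Call an ordered tuple of roots \emph{transversal} if they lie in distinct blocks. In both cases, the Galois group acts transitively on the transversal tuples of each length.

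Suppose that $x'y'=xy\ne0$, where $y'\in\R^n$ and $x'$ lies in one of the subspaces $X'$ forming $\cS$. The polynomial $y'$ has at most $n-1$ roots. Hence $x'$ vanishes at no fewer than $m-n>(s-1)e$ roots of $x$. These common roots meet at least $s$ blocks.

Each root of $x$ defines an evaluation functional on the complexification of $X'$. Since $X'$ is defined over $K$, linear dependence among these functionals is invariant under the Galois group. For transversal tuples it therefore depends only on the length.

A transversal tuple of $s$ common roots is dependent, because its functionals annihilate $x'\ne0$ and $\dim X'\le s$. Let $r\le s-1$ be the largest length for which transversal tuples are independent.

Let $\zeta$ be any root of $x$. Choose $r$ common roots from distinct blocks, avoiding the block of $\zeta$. Their functionals are independent, and they become dependent when evaluation at $\zeta$ is added. Evaluation at $\zeta$ is thus a linear combination of them, so $x'(\zeta)=0$.

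Hence $x$ divides $x'$. Since $\deg x'\le m-1=\deg x$, we have $x'=cx$ and $y'=y/c$ for some $c\neq0$.

\subsection{Sharpness}

In case~(b), write $x(t)=\tilde x(t^e)$. If $A$ is not a progression, then $s\ge3$ and $\deg\tilde x\ge s$ for almost every $x$. On the non-empty open set where also $\tilde x(0)>0>\tilde x(1)$, the polynomial $\tilde x$ has a real root. It therefore has real divisors of every degree up to its own.

Take a divisor $g$ of $\tilde x$ of degree $s-1$, and put $x'(t)=g(t^e)$. Then $\|x'\|_0\le s$, and $x/x'$ has length $m-(s-1)e$. The identity $x\cdot1=x'\cdot(x/x')$ shows that identifiability fails for every $n\ge m-(s-1)e$.

Finally, take a divisor $g$ of degree $s-2$, and put $u(t)=g(t^e)$. Divisibility by $u$ imposes at most $s-2$ linear conditions on $X$. So $X$ contains a multiple $x'$ of $u$ that is not proportional to $x$. We have $x\cdot(x'/u)=x'\cdot(x/u)$, and both channels have length at most $m-(s-2)e$. This proves the last assertion. \hfill\IEEEQED

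\end{document}
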